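# How many bitstrings does it take to learn the errors of a random quantum circuit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a noisy random circuit can be modeled as a mixture of $k$ Porter–Thomas distributions on $d$ bitstrings, whose weights are the probabilities of different error patterns. Manole, Mark, Gong, Ye, Polyanskiy and Choi found the minimax rate for learning these weights from $n$ experimental samples and $m$ reference samples per pattern. Their theorem places four restrictions on $(n,d,k,m)$, including that $n$ be polynomially smaller than $d$. We remove all four. We determine the minimax risk up to universal constants for all $n$, $m$ and $k\ne d$, and for $k=d$ down to accuracy of order $1/d$. The sample sizes enter only through the symmetric combination $\nu=nm/(n+m+d)$. Three regimes appear that the earlier formula does not describe. Experimental samples beyond $m+d$ do not improve the rate. In a window of width $d^2/\sqrt\nu$ around $k=d$, the risk slows to $\nu^{-1/4}$. For $k>d$, unlimited data leave an error of order $\min\{1,\sqrt{\log(k/d)/d}\}$.

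## I. Introduction

Random circuit sampling (RCS) is a standard test of a quantum processor. Cross-entropy benchmarking reduces the measured bitstrings to one fidelity estimate [1, 2], but the same data carry more information. Each error pattern produces its own output distribution, so the device samples from a mixture whose weights record how often each pattern occurs [3].

Manole et al. [4] asked how accurately these weights can be learned when the components are known only through samples from a reference computer. Let $d$ be the number of bitstrings, $k$ the number of patterns, $n$ the number of experimental samples and $m$ the number of reference samples per pattern. With $\rho_0=\min\{m/d,1\}$, their main theorem gives the minimax $\ell_2$ risk as

$$
\mathcal M\asymp_\gamma\min\Big\{\Big(\frac{k}{n\rho_0}\Big)^{1/2},\Big(\frac{\log k}{n\rho_0}\Big)^{1/4},1\Big\}.\tag{1}
$$

The constants depend on a number $\gamma>0$ for which the following must hold:

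1. $n^{1+\gamma}\le d$;
2. $nm\notin(d,d^{1+\gamma}]$;
3. $k\notin(\sqrt{n\rho_0},(n\rho_0)^{(1+\gamma)/2}]$;
4. either $k\le d\le m$, or both $m^{1+\gamma}<d$ and $k^{1+\gamma}m<d$.

These conditions exclude cases of interest. The first fails for the 18-qubit experiment analyzed in [4], where $d=262{,}144$ and $n=500{,}000$. The second and third omit the neighborhoods of two transitions in (1). The fourth omits every reference budget with $d/k\le m<d$, and every model with more patterns than bitstrings.

In this work we determine the risk without these conditions and with universal constants (Theorem 1). The answer agrees with (1) where that result applies, and can differ from it by an unbounded factor elsewhere. The only parameters left uncovered have $k=d$ and $nm/(n+m+d)>d^4$.

## II. Overview

We begin with an informal explanation. The problem resembles a linear regression with $d$ observations and $k$ coefficients, whose design is the posterior mean of the components given the reference data. This design retains a fraction $\rho=m/(m+d)$ of the variance of each component. After rescaling, shot noise contributes variance $1/(n\rho)$ to each coefficient, and the unobserved part of the components contributes up to $1/m$. The effective sample size $\nu$ is therefore given by

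$$
\frac1\nu=\frac1{n\rho}+\frac1m=\frac1n+\frac1m+\frac d{nm}.\tag{2}
$$

A second source of error is the design itself, which becomes ill conditioned as $k$ approaches $d$ and acquires a kernel when $k>d$.

The lower bound has to show that no estimator gains from the discrete, non-Gaussian structure of the data. For $m<d$, the proof in [4] compares the model with a Poisson product model, at a cost of $\sqrt{n/d}+\sqrt{mk/d}$ in total variation. We work in the exact model instead. We hide a random set of weak errors behind three strong ones and reveal the reference samples one at a time. A Stein identity for the Dirichlet law bounds the information in each new sample, and these bounds telescope to a multiple of $\nu$.

For the upper bound, we count each reference bitstring only once, which lightens the tails of the collision statistic of [4]. When $\nu$ exceeds $d$, the random overlaps between components must also be inverted. Near $k=d$, this requires control of all the small singular values of the design.

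**Related Work.** The mixture model is due to Rinott, Shoham and Kalai [3]. The formulation with reference samples and the collision estimator are due to [4], and (1) is the strongest earlier result we know for this problem. Scrambling has since been applied to multiparameter sensing [5]. For $k=2$ and $n=m$, our sample complexity has the form $\max\{\epsilon^{-2},\sqrt d/\epsilon\}$ found for distributed inner product estimation [6]. A similar trade-off between two sample sizes occurs in likelihood-free testing [7].

Two expressions in our rate are familiar from other models. The term $\Phi$ below is the Gaussian rate for $\ell_1$ balls and convex aggregation [8, 9]. For $k\ge2d$, the error floor has the order of the Gelfand width of the $\ell_1$ ball [10]. A width bound does not give our lower bound, because here the weights are fixed before the circuit is drawn. We use the geometric superposition of codewords of Do Ba, Indyk, Price and Woodruff [11] for that step.

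Our proofs also adapt bounds on mutual information by Fisher information [12], the van Trees inequality [13], minimum distance estimation [14], Maurey's sampling argument [15], the small-ball method [16], invertibility via distance [17], and resolvent estimates at the hard edge of the spectrum [18].

## III. Learning error weights from bitstrings

### A. The mixture model

Let $d,k\ge2$ and let $\Delta_k$ be the probability simplex in $\mathbb R^k$. We keep the Porter–Thomas assumption of [4].

**(PT)** The rows $\pi_1,\dots,\pi_k$ of $\Pi\in\mathbb R^{k\times d}$ are independent and uniform on $\Delta_d$.

Fix $c\in\Delta_k$. Given $\Pi$, we observe $n\ge1$ independent draws $Z=(Z_1,\dots,Z_n)$ from $p=\Pi^\top c$. Independently, for each $i$ we observe the histogram $V_i$ of $m\ge1$ draws from $\pi_i$. The value $m=\infty$ means that $\Pi$ is observed, and then $\nu=n$. The minimax risk is

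$$
\mathcal M=\mathcal M(n,d,k,m)=\inf_{\hat c}\sup_{c\in\Delta_k}\mathbb E_c\|\hat c(Z,V)-c\|_2,
$$

where the expectation includes the randomness of $\Pi$.

### B. Estimators

Let $\hat p$ be the empirical distribution of $Z$. Given $V$, the rows of $\Pi$ are independent with laws $\mathrm{Dir}(\mathbf 1+V_i)$. Their means $\bar\pi_i=(\mathbf 1+V_i)/(m+d)$ form a matrix $\bar\Pi$. Set

$$
A=\sqrt d\,\bar\Pi^\top,\qquad y=\sqrt d\,\hat p .
$$

#### 1. Distinct collisions ($\nu\lesssim d$)

Discard samples, if necessary, so that $n\le d$ and $m\le d/2$. Let $J_i=\{j:V_{ij}\ge1\}$ and

$$
\tilde c_i=\frac{\hat p(J_i)-|J_i|/d}{\rho\,(1-|J_i|/d)}.\tag{3}
$$

The estimator is the Euclidean projection of $\tilde c$ onto $\Delta_k$. It has no tuning parameter and needs no array of length $d$. It is optimal for every $k$ whenever $\min\{n,m\}\le d$.

#### 2. Minimum distance ($\nu\gtrsim d$)

Let $s=\lceil\sqrt{\nu/\log(e+k^2/\nu)}\,\rceil$ and $\mathcal N=\{x\in\Delta_k:sx\in\mathbb Z^k\}$. Let $\mathcal Y\subset\{\pm1\}^d$ contain one sign vector of $\bar\Pi^\top(x-x')$ for each pair $x,x'\in\mathcal N$. Take

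$$
\hat c\in\operatorname*{argmin}_{x\in\mathcal N}\ \max_{\sigma\in\mathcal Y}|\langle\sigma,\bar\Pi^\top x-\hat p\rangle|.\tag{4}
$$

#### 3. Penalized least squares ($\nu\gtrsim d$, $\nu\ge k^2$, $k\le2d$)

For $k<d$ we use the ridge estimator

$$
\hat c=(A^\top A+(k/\nu)I)^{-1}A^\top y.\tag{5}
$$

Close to and above $k=d$, stronger regularization is needed, and a quadratic penalty would bias the large weights too much. Let $\phi$ be the Huber function whose derivative is $t$ clipped to $[-L/k,L/k]$, for a universal constant $L$. Let $\tilde c$ minimize

$$
F(x)=\tfrac12\|Ax-y\|_2^2+\frac{k^2}{\nu}\sum_i\phi(x_i),\qquad x\in\mathbb R^k.\tag{6}
$$

The Huber estimator is the projection of $\tilde c$ onto the convex set

$$
\mathcal C=\Big\{x\in\Delta_k:\|Ax-y\|_2\le\min_{x'\in\Delta_k}\|Ax'-y\|_2+k^{-1/2}\Big\}.
$$

For $k$ slightly below $d$, it is applied after adding $d-k$ simulated components.

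### C. Sample complexity

Define

$$
\nu=\frac{nm}{n+m+d},\qquad \Phi=\Big(\frac{\log(1+k^2/\nu)}{\nu}\Big)^{1/4},
$$

$$
\Psi=\begin{cases}\min\Big\{\nu^{-1/4},\sqrt{\dfrac{kd}{\nu(d-k)}}\Big\},&k<d,\\[3mm] \nu^{-1/4}+\sqrt{\dfrac{\log(k/d)}d},&k\ge d.\end{cases}
$$

**Theorem 1.** *Assume (PT). Let $d,k\ge2$, $n\ge1$ and $1\le m\le\infty$. If $k=d$, assume also that $\nu\le d^4$. Then, with universal constants,*

$$
\mathcal M(n,d,k,m)\asymp\min\{1,\ \Phi+\Psi\}.
$$

Under conditions 1–4 one has $\nu\asymp n\rho_0$ and $\Psi\lesssim\Phi$, and the theorem reduces to (1). The table lists some cases of the general formula.

| Range | Order of $\mathcal M$ |
|---|---|
| $k\le d/2$, $\nu\ge k^2$ | $\sqrt{k/\nu}$ |
| $k\le 2d$, $\nu\le k^2$ | $\min\{1,(\log(ek^2/\nu)/\nu)^{1/4}\}$ |
| $d/2\le k<d$, $\nu\ge d^4/(d-k)^2$ | $d/\sqrt{\nu(d-k)}$ |
| $d^2\le\nu\le d^4$, $\lvert k-d\rvert\le d^2/(2\sqrt\nu)$ | $\nu^{-1/4}$ |
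| $k>d$, $\nu\to\infty$ | $\min\{1,\sqrt{\log(k/d)/d}\}$ |

The rate is symmetric in $n$ and $m$, although the two samples play different roles. For example, if $k=2$ and $m\le d\ll n$, the risk is of order $m^{-1/2}$, whereas extrapolating (1) would give $\sqrt{d/(nm)}$. For moderate $k$, the theorem gives the whole region of sufficient budgets.

**Corollary 1.** *Let $k\le d/2$, let $\epsilon$ be smaller than a universal constant, and put $\nu_*=\epsilon^{-4}\log(1+k\epsilon^2)$. Up to universal constants, $\mathcal M\le\epsilon$ holds if and only if*

$$
n\gtrsim\nu_*,\qquad m\gtrsim\nu_*,\qquad nm\gtrsim d\,\nu_* .
$$

## IV. Outlook

Theorem 1 shows that experimental and reference samples can be traded against each other until either reaches the order of $d$. Several questions remain. For $k=d$ and $\nu>d^4$, our results give only $d/\sqrt\nu\lesssim\mathcal M\lesssim1/d$. The estimator (4) uses an exhaustive search, whereas the others are explicit or convex, and an efficient replacement would be useful. We have not optimized constants, and we have not treated unlabeled weights or a noisy reference computer.

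---

# Supplementary Material

## Appendix A. Notation

The constants in $\lesssim$ and $\asymp$ are universal. So are $C$ and $\kappa$, which denote large and small constants that may change between proofs. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Facts (F1)–(F5) are collected in Appendix F.

For a family of probability mass functions $q_x$, the Fisher information in a direction $v\perp\mathbf 1$ is $\sum_z(\partial_vq_x(z))^2/q_x(z)$. Bounds on it are understood to hold at every interior parameter $x$.

We often use the elementary inequalities

$$
\min\{\nu^{-1/4},\sqrt{k/\nu}\}\lesssim\Phi\le\sqrt{k/\nu}\tag{7}
$$

and, by Hölder's inequality,

$$
\langle\zeta,h\rangle\le\|\zeta\|_q\,\|h\|_1^{1-2/q}\,\|h\|^{2/q},\qquad q\ge2.\tag{8}
$$

The risk is at most $\sqrt2$ and is nonincreasing in $n$ and $m$. It is nondecreasing in $k$, since a component of weight zero can be simulated.

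It suffices to treat finite $m$. Indeed, draw $\Pi'$ from the posterior of $\Pi$ given $V$. The pair $(\Pi',Z)$ is within total variation $n\,\mathbb E\|(\Pi-\Pi')^\top c\|_1\le2n\sqrt{d/m}$ of the experiment with $m=\infty$. Hence the risk converges to its value at $m=\infty$.

## Appendix B. Proofs of Lower Bounds

### 1. Preliminaries

The following lemmas are proved in Appendix E. The first bounds what an observation can reveal about a reference sample.

**Lemma 1.** *Let $\pi$ be uniform on $\Delta_d$ and let $V$ be the histogram of $m$ draws from $\pi$. Let $X$ take finitely many values, be independent of $V$ given $\pi$, and have conditional probabilities polynomial in $\pi$. If its Fisher information about $\pi$ is at most $\mathcal J\|v\|^2$ for all $v\perp\mathbf 1$, then $I(V;X)\le4\mathcal J\rho/d$.*

The second measures how well three strong errors mask the others.

**Lemma 2.** *Let $w\sim\mathrm{Dir}(m+d,m+d,m+d)$ be independent of $(\Pi,V)$, and let $b=\sum_{i\le3}w_i\pi_i$. Fix $\theta\in[1/2,1)$. For $g\in(1-\theta)\Delta_d$, let $X$ consist of $V_1,V_2,V_3$ and $n$ draws from $\theta b+g$. The Fisher information of $X$ about $g$ is at most $C(d\nu/\rho)\|v\|^2$.*

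The third is a van Trees inequality for the unsquared loss.

**Lemma 3.** *Let $x\sim\mathrm{Dir}(3,\dots,3)$ on $\Delta_l$. Suppose that the data take finitely many values, with probabilities that are positive polynomials on $\Delta_l$, and have Fisher information at most $v^\top\mathsf Fv$. Let $\mathsf F_0$ be the compression of $\mathsf F$ to $\mathbf 1^\perp$. Then every estimator satisfies*

$$
\mathbb E\|\hat x-x\|\ge\tfrac18\sqrt{\operatorname{tr}(9l^2I+\mathsf F_0)^{-1}} .
$$

### 2. The sampling term

**Proposition 1.** *For all parameters, $\mathcal M\gtrsim\min\{1,\Phi\}$.*

*Proof for $k':=k-3\ge2^{20}$.* Fix an integer $1\le s\le k'/4$ and a number $0<\epsilon\le1/(2s)$. Let $\mathcal S$ be a family of $s$-subsets of $\{4,\dots,k\}$ as in (F3). Then $\log|\mathcal S|\ge\frac15\log k'\ge4\log2$. Draw $S$ uniformly from $\mathcal S$, draw $w$ as in Lemma 2, and use the prior

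$$
c=\big((1-s\epsilon)w,\ \epsilon\mathbf 1_S\big).
$$

Split the data into $X=(Z,V_1,V_2,V_3)$ and $V'=(V_i)_{i\ge4}$. The rows of $\Pi$ are exchangeable, so neither marginal law depends on $S$. Using the product of these marginals as a reference measure gives

$$
I(S;X,V')\le\max_S I_S(X;V'),
$$

where $I_S$ denotes mutual information with $S$ fixed. Rows $i\ge4$ outside $S$ are independent of $X$ and of all other rows. The chain rule, data processing and independence of the rows therefore give

$$
I_S(X;V')\le\sum_{i\in S}I_S\big(X;V_i\mid(\pi_l)_{l\in S\setminus\{i\}}\big).
$$

Apply Lemma 2 with $g=\epsilon\sum_{l\in S}\pi_l$. Each summand then satisfies the hypothesis of Lemma 1 with $\mathcal J=C\epsilon^2d\nu/\rho$. Hence

$$
I(S;X,V')\lesssim s\epsilon^2\nu .
$$

Choose $\epsilon^2=\min\{1/(4s^2),\kappa\log(k'/s)/\nu\}$, with $\kappa$ small enough that the information is at most $\frac14\log|\mathcal S|$. By Fano's inequality, any guess of $S$ fails with probability at least $1/2$. The vectors $\epsilon\mathbf 1_S$ are $\epsilon\sqrt{s/2}$-separated, so

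$$
\mathcal M^2\gtrsim\min\Big\{\frac1s,\ \frac{s\log(k'/s)}\nu\Big\}.\tag{9}
$$

Put $s_*=\Phi^{-2}$ and $x=k^2/\nu$. There are three cases.

- If $s_*\ge k'/4$, take $s=\lfloor k'/4\rfloor$. By (7), both terms in (9) are $\gtrsim\Phi^2$.
- If $1\le s_*<k'/4$, take $s=\lfloor s_*\rfloor$. Since $x\log(1+x)=(k/s_*)^2\ge16$, we have $k'/s\ge\max\{4,\sqrt x/2\}$. Thus $\log(k'/s)\gtrsim\log(1+x)$, and both terms are again $\gtrsim\Phi^2$.
- If $s_*<1$, then $\nu\le\max\{1,\log(1+k^2)\}$. Taking $s=1$ gives $\mathcal M\gtrsim1$.

*Proof for bounded $k$.* By monotonicity and (7), it suffices to show that $\mathcal M\gtrsim\min\{1,\nu^{-1/2}\}$ for $k=2$.

Let $T_1,T_2$ be $\mathrm{Gamma}(m+d)$ variables, independent of each other and of $(\Pi,V)$. By (F1), given $V$, the variables $G_{ij}=T_i\pi_{ij}$ are independent $\mathrm{Gamma}(\alpha_{ij})$, where $\alpha_{ij}=1+V_{ij}$. For $|t|\le1$, consider the prior

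$$
c_1=\frac{e^tT_1}{e^tT_1+e^{-t}T_2}.
$$

Under this prior $p=X/\|X\|_1$, where $X_j=e^tG_{1j}+e^{-t}G_{2j}$. Let $P_t$ be the law of $(Z,V)$, and let $J=\{j:V_{1j}+V_{2j}>0\}$. Given $V$, the $X_j$ are independent, and for $j\notin J$ the law of $X_j$ is the same under $t$ and $-t$. We bound $\mathrm{KL}(P_t\|P_{-t})$ in two ways.

First, the divergence between $e^{t}G_{ij}$ and $e^{-t}G_{ij}$ is $O(\alpha_{ij}t^2)$ in either order, and $\sum_i\sum_{j\in J}\alpha_{ij}\le6m$. Data processing gives the bound $Cmt^2$.

Second, set $X'_j=X_j$ off $J$ and $X'_j=e^{-t}G_{1j}+e^tG_{2j}$ on $J$. Given $V$, the vector $p'=X'/\|X'\|_1$ has the law of $p$ under $-t$. Since $\log x\le x-1$,

$$
\mathrm{KL}(p\|p')\le\frac1{\|X\|_1}\sum_j\Big(X_j\log\frac{X_j}{X_j'}-X_j+X_j'\Big)\lesssim t^2p(J).
$$

Also $\mathbb E\,p(J)\le\mathbb E[\pi_1(J)+\pi_2(J)]\le6\rho$. Convexity gives the bound $Cn\rho t^2$. By (2), the two bounds together yield $\mathrm{KL}(P_t\|P_{-t})\lesssim\nu t^2$.

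Take $t=\kappa\min\{1,\nu^{-1/2}\}$, so that $\mathrm{TV}(P_t,P_{-t})\le1/2$. The variable $\log(T_1/T_2)$ is centered and has variance at most $4/(m+d)$. Suppose that $t^2\ge40/(m+d)$. Then Chebyshev's inequality gives $\pm(c_1-\frac12)\ge t/5$ with probability at least $0.9$ under the prior indexed by $\pm t$. As a test between the two priors, the sign of $\hat c_1-\frac12$ errs with average probability at least $1/4$. Therefore $\mathcal M\gtrsim t$.

If instead $t^2<40/(m+d)$, it suffices to prove $\mathcal M\gtrsim(m+d)^{-1/2}$. Use the prior indexed by $0$ and reveal $(V,X)$. Then $c_1=\sum_jp_j\theta_j$, where the $\theta_j=G_{1j}/X_j$ are conditionally independent $\mathrm{Beta}(\alpha_{1j},\alpha_{2j})$ variables. The posterior of $c_1$ is log-concave. By (F4), its mean distance from any point is at least a constant times its standard deviation $\sigma$.

Now $\sigma\ge d^{-1/2}\sum_jp_j\operatorname{sd}(\theta_j\mid V)$, and

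$$
\mathbb E[p_j\mid V]\operatorname{sd}(\theta_j\mid V)=\frac1{2(m+d)}\sqrt{\frac{\alpha_{1j}\alpha_{2j}}{\alpha_{1j}+\alpha_{2j}+1}}\ge\sqrt{\frac{\min\{\bar\pi_{1j},\bar\pi_{2j}\}}{12(m+d)}}.
$$

Jensen's inequality and the density bound in (F1) give

$$
\mathbb E\sqrt{\min_i\bar\pi_{ij}}\ge\mathbb E\sqrt{\min_i\pi_{ij}}\gtrsim d^{-1/2}.
$$

Thus $\mathbb E\sigma\gtrsim(m+d)^{-1/2}$. ∎

### 3. The approach to $k=d$

**Proposition 2.** *If $k<d$, or if $k=d$ and $\nu\le d^4$, then $\mathcal M\gtrsim\min\{1,\Psi\}$.*

*Proof.* Put $r=20(d-k+d^2/\sqrt\nu)\ge20$. For $k>d/2$ we have $\Psi\asymp d/\sqrt{\nu r}$. If $k\le d/2$ or $r>d/2$, then $\Psi\lesssim\min\{\nu^{-1/4},\sqrt{k/\nu}\}\lesssim\Phi$, and Proposition 1 applies.

Assume therefore that $r\le d/2$. Then $k'=k-3\ge d/2$ and $m\ge\nu\ge d$, so $\rho\ge1/2$. Use the prior $c=(w/2,x/2)$, with $w$ as in Lemma 2 and an independent $x\sim\mathrm{Dir}(3,\dots,3)$ on $\Delta_{k'}$. Reveal $\pi_4,\dots,\pi_k$, and let $R$ have the columns $\sqrt d(\pi_i-\mathbf 1/d)$ for $i\ge4$. By Lemma 2, the Fisher information about $x$ is at most $C\nu\|Rv\|^2$.

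Set $\lambda=r^2/d^2$, so that $\nu\lambda\ge d^2$. Let $D=\lambda\operatorname{tr}(R^\top R+\lambda I)^{-1}$, and let $D_0$ be the same quantity for the compression of $R^\top R$ to $\mathbf 1^\perp$. Interlacing gives $D-1\le D_0\le D$. Lemma 3, applied conditionally on the revealed rows, yields

$$
\mathcal M\gtrsim(\nu\lambda)^{-1/2}\,\mathbb E\sqrt{D_0}.\tag{10}
$$

The columns of $R$ are independent and centered, with covariance at most $I/d$. By (F5) and Jensen's inequality,

$$
\mathbb ED\ge\frac{k'\lambda}{\lambda+(\mathbb ED+d-k'+1)/d}.
$$

Both $d\lambda$ and $d-k'+1$ are at most $r$, so $\mathbb ED\,(\mathbb ED+2r)\ge r^2/2$. Hence $\mathbb ED\ge r/5$ and $\mathbb ED_0\ge r/10$.

The Gram matrix of the uncentered columns is $R^\top R+\mathbf 1\mathbf 1^\top$, and this rank-one change alters $D$ by at most one. Lemma 5(a) below, with $m=\infty$, therefore gives $\mathbb ED_0^2\lesssim r^2$. By Hölder's inequality,

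$$
\mathbb E\sqrt{D_0}\ge\frac{(\mathbb ED_0)^{3/2}}{(\mathbb ED_0^2)^{1/2}}\gtrsim\sqrt r .
$$

Substituting into (10) gives $\mathcal M\gtrsim d/\sqrt{\nu r}$. ∎

### 4. More patterns than bitstrings

**Proposition 3.** *If $k>d$, then $\mathcal M\gtrsim\min\{1,\sqrt{\log(k/d)/d}\}$.*

*Proof.* Suppose first that $k\le e^{100}d$. Draw $c\sim\mathrm{Dir}(3,\dots,3)$ and reveal $\Pi$. Lemma 3 applies with $\mathsf F=n\Pi\Pi^\top/\min_{i,j}\pi_{ij}$. The kernel of this matrix lies in $\mathbf 1^\perp$ and has dimension at least $k-d$. Thus $\mathcal M\gtrsim\sqrt{k-d}/k\gtrsim\sqrt{\log(k/d)/d}$.

For $k>e^{100}d$ we adapt the construction of [11]. Let $s=\lceil100d/\log(k/d)\rceil\le d$. By (F3), there is a set $\mathcal P$ of vectors $\mathbf 1_S/s\in\Delta_k$ with $\log|\mathcal P|\ge20d$ and pairwise distances in $[1/\sqrt{2s},\sqrt{2/s}]$. Draw $x_0,x_1,\dots$ independently and uniformly from $\mathcal P$, and set

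$$
c^{(l)}=\frac9{10}\sum_{t\ge0}10^{-t}x_{l+t}\in\Delta_k .
$$

We have $\|c^{(l)}-x_l\|\le\frac1{10}\sqrt{2/s}$. Hence any point within $1/(5\sqrt s)$ of $c^{(l)}$ has $x_l$ as its nearest neighbor in $\mathcal P$.

Suppose that some estimator has maximal risk below $1/(20\sqrt s)$. By Markov's inequality, it identifies $x_l$ with probability at least $3/4$ from data with parameter $c^{(l)}$.

Fix an integer $N$, put $\varepsilon=1/(4nd)$, and let $Q$ be $\Pi^\top c^{(0)}$ rounded to a grid of mesh $\varepsilon10^{-N}$. For $l<N$, the triple $(Q,\Pi,x_{<l})$ determines $\Pi^\top c^{(l)}$ to within $\varepsilon$ in each coordinate. It therefore determines a probability vector within $2d\varepsilon$ of $\Pi^\top c^{(l)}$ in $\ell_1$. From this triple we can simulate the experiment with parameter $c^{(l)}$ up to total variation $1/4$, and so recover $x_l$ with probability at least $1/2$. Fano's inequality gives

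$$
I(x_l;Q\mid\Pi,x_{<l})\ge\tfrac12\log|\mathcal P|-\log2\ge9d .
$$

Summing over $l<N$ gives $9dN\le H(Q)\le d\log(2+10^N/\varepsilon)$, which is false for large $N$. Hence $\mathcal M\ge1/(20\sqrt s)$. ∎

## Appendix C. Proofs of Upper Bounds

### 1. Preliminaries

The lemmas in this subsection are also proved in Appendix E. Put $\eta=\sqrt{\log(2+k/d)/d}$.

**Lemma 4.** *There is a universal $C_0\ge1$ such that, if $m\ge C_0d$, the event*

$$
\mathcal E=\big\{\|h\|\le C_0(\|\bar\Pi^\top h\|_1+\eta\|h\|_1)\ \text{ for all }h\in\mathbb R^k\big\}
$$

*has probability at least $1-C_0e^{-d/C_0}$.*

Note that $\|\bar\Pi^\top h\|_1\le\|Ah\|$. For $\lambda>0$, write $K=A^\top A+\lambda I$ and $\tau=\operatorname{tr}K^{-1}$.

**Lemma 5.** *Let $\lambda\ge d/m$. The case $m=\infty$, with $\bar\Pi=\Pi$, is allowed.*

*(a) $\mathbb E(\lambda\tau-(k-d)_+)^2\lesssim1+\lambda kd$.*

*(b) If $k<d$ and $m\ge C_0d$, then $\mathbb E\tau^{2/3}\lesssim(kd/(d-k))^{2/3}$.*

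Let $\xi=y-Ac$ and $\Sigma=\operatorname{diag}(\frac dk\sum_i\bar\pi_i)$, so that $1\le\|\Sigma\|\le d$. Let $\mathcal F$ be generated by the unordered collection of $V_1,\dots,V_k$. Then $\mathcal E$, $\tau$ and $\Sigma$ are $\mathcal F$-measurable.

**Lemma 6.** *For every $\lambda>0$ and every deterministic $z\in\mathbb R^k$,*

$$
\mathbb E[\|K^{-1}A^\top\xi\|^2\mid\mathcal F]\le\frac{\operatorname{tr}(K^{-1}A^\top\Sigma AK^{-1})}\nu\le\frac{\|\Sigma\|\tau}\nu,
$$

$$
\mathbb E[\|\xi\|^2\mid\mathcal F]\le\frac d\nu,\qquad \mathbb E[z^\top K^{-1}z\mid\mathcal F]\le\frac{2\|z\|^2(\tau+1)}k .
$$

*Moreover, $\mathbb E\|\Sigma\|^2\le2+2d/k$ and $\mathbb E\operatorname{tr}(A^\top\Sigma A)\le6k$.*

### 2. The distinct collision estimator

**Proposition 4.** *If $\nu\le C_0d$, the estimator defined through (3) has risk $O(\Phi)$.*

*Proof.* Discarding samples replaces $\nu$ by a quantity of order $\min\{\nu,d\}$, which changes $\Phi$ by a bounded factor. So assume that $n\le d$ and $m\le d/2$. Then $\nu\asymp nm/d$.

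Condition on $V_i$ and write $J=J_i$. By (F1), $\pi_i(J)\sim\mathrm{Beta}(|J|+m,d-|J|)$, while $\pi_l(J)\sim\mathrm{Beta}(|J|,d-|J|)$ for $l\ne i$. The count $S=n\hat p(J)$ thus has conditional mean

$$
\mu=n\big[|J|/d+c_i\rho(1-|J|/d)\big]\le2nm/d .
$$

In particular, $\tilde c_i$ is conditionally unbiased.

A variable $\beta\sim\mathrm{Beta}(a,b)$ is a conditional expectation of $G/(a+b)$ with $G\sim\mathrm{Gamma}(a)$. Jensen's inequality gives

$$
\log\mathbb Ee^{x(\beta-\mathbb E\beta)}\le\frac{ax^2}{(a+b)^2},\qquad|x|\le\frac{a+b}2 .
$$

In our case $a\le2m$ and $a+b\ge d$. By convexity, the bound $2mx^2/d^2$ then holds for $p(J)$ when $|x|\le d/2$. Since $\mathbb E[e^{tS}\mid\Pi,V]\le\exp\{n(e^t-1)p(J)\}$, we obtain for $|t|\le1/4$

$$
\log\mathbb E[e^{t(S-\mu)}\mid V_i]\le(e^t-1-t)\mu+\frac{2mn^2(e^t-1)^2}{d^2}\le\frac{5t^2nm}d .
$$

Consequently $(\mathbb E|S-\mu|^q)^{1/q}\lesssim\sqrt{q\nu}+q$. For $\zeta=\tilde c-c$ and $2\le q\le\nu$, this gives

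$$
(\mathbb E|\zeta_i|^q)^{1/q}\le\delta_q:=C\sqrt{q/\nu}.
$$

Take $q=\max\{2,\log(k^2/\nu)\}$. If $q>\nu$, then $\Phi\gtrsim1$ and there is nothing to prove. Otherwise let $h=\hat c-c$. The projection satisfies $\|h\|^2\le\langle\zeta,h\rangle$ and $\|h\|_1\le2$, so (8) gives

$$
\mathbb E\|h\|^{2-2/q}\le2k^{1/q}\delta_q=2(k\delta_q)^{1/q}\delta_q^{1-1/q}.
$$

If $q=2$, this says that $\mathbb E\|h\|\lesssim\sqrt{k/\nu}\asymp\Phi$. If $q>2$, then $(k\delta_q)^{1/q}\lesssim1$, and Jensen's inequality gives $\mathbb E\|h\|\lesssim\sqrt{\delta_q}\lesssim\Phi$. ∎

### 3. The minimum distance estimator

**Proposition 5.** *If $m\ge C_0d$, the estimator (4) has risk $O(\Phi+\nu^{-1/4}+\eta)$.*

*Proof.* Put $\ell=\log(e+k^2/\nu)$. Since $(\ell/\nu)^{1/4}\asymp\Phi+\nu^{-1/4}$, we may assume that $\ell\le\nu$. Then $s\asymp\sqrt{\nu/\ell}$ and

$$
\log|\mathcal N|\le s\log(e(1+k/s))\lesssim s\ell .
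$$

The empirical distribution of $s$ draws from $c$ has mean squared error at most $1/s$. So some deterministic $x\in\mathcal N$ satisfies $\|x-c\|\le s^{-1/2}$. Each coordinate of $\Pi^\top(x-c)$ is centered, with variance at most $1/(sd^2)$. By Jensen's inequality, $\mathbb E\|\bar\Pi^\top(x-c)\|_1\le s^{-1/2}$.

The set $\mathcal Y$ contains a sign vector of $\bar\Pi^\top(\hat c-x)$. The minimality of $\hat c$ and the triangle inequality therefore give

$$
\|\bar\Pi^\top(\hat c-c)\|_1\le3\|\bar\Pi^\top(x-c)\|_1+2\max_{\sigma\in\mathcal Y}|\langle\sigma,\hat p-\bar\Pi^\top c\rangle| .
$$

Given $V$, the set $\mathcal Y$ is fixed and has at most $|\mathcal N|^2$ elements. By Hoeffding's lemma and (F2), each inner product is conditionally centered and sub-Gaussian with variance proxy $1/n+1/m\le1/\nu$. Hence

$$
\mathbb E\|\bar\Pi^\top(\hat c-c)\|_1\lesssim s^{-1/2}+\sqrt{s\ell/\nu}\lesssim(\ell/\nu)^{1/4}.
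$$

Now apply Lemma 4, using $\|\hat c-c\|_1\le2$ and $\mathbb P(\mathcal E^c)\lesssim\eta$. ∎

### 4. The ridge estimator

**Proposition 6.** *If $k<d$ and $m\ge C_0d$, the estimator (5) has risk $O(\sqrt{kd/(\nu(d-k))})$.*

*Proof.* With $\lambda=k/\nu$ we have $\hat c-c=K^{-1}A^\top\xi-\lambda K^{-1}c$, and $\|\lambda K^{-1}c\|^2\le\lambda c^\top K^{-1}c$. Lemma 6 gives

$$
\nu\,\mathbb E[\|\hat c-c\|^2\mid\mathcal F]\lesssim\operatorname{tr}(K^{-1}A^\top\Sigma AK^{-1})+\tau+1\lesssim\|\Sigma\|\tau+1.\tag{11}
$$

Raising $\lambda$ to $d/\nu\ge d/m$ decreases $\tau$ by a factor of at most $d/k$. So Lemma 5(b) gives $(\mathbb E\tau^{2/3})^{3/4}\lesssim d/\sqrt{d-k}$.

Choose $\kappa$ so that $k\le\kappa d$ implies $C_0\eta\sqrt k\le1/2$. If $k>\kappa d$, the claim follows from (11) and

$$
\mathbb E\sqrt{\|\Sigma\|\tau}\le(\mathbb E\|\Sigma\|^2)^{1/4}(\mathbb E\tau^{2/3})^{3/4}\lesssim\sqrt{kd/(d-k)} .
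$$

If $k\le\kappa d$, then $\|K^{-1}\|\le4C_0^2$ on $\mathcal E$. On this event, the middle expression in (11) is $O(\operatorname{tr}(A^\top\Sigma A)+k)$, which has mean $O(k)$. By Hölder's inequality, the contribution of $\mathcal E^c$ to $\sqrt\nu\,\mathbb E\|\hat c-c\|$ is at most

$$
C\big(1+d^{3/2}\,\mathbb P(\mathcal E^c)^{1/4}\big)\lesssim1 .
$$

The risk is therefore $O(\sqrt{k/\nu})$. ∎

### 5. The Huber estimator

**Proposition 7.** *Let $d\le k\le2d$, $\nu\ge k^2$ and $m\ge C_0d$. With $L=80C_0^2$, the Huber estimator has risk $O(\nu^{-1/4}+\sqrt{k-d+1}/d)$.*

*Proof.* Put $\lambda=k^2/\nu\in[d/m,1]$ and $\|h\|_K^2=h^\top Kh$. Note that $\eta\sqrt k\le2$. Define

$$
\omega=K^{-1}A^\top\xi,\qquad z=(\phi'(c_i))_{i\le k},\qquad U^2=\lambda z^\top K^{-1}z+\|\omega\|^2+\|\xi\|^2 .
$$

We claim that $\|\hat c-c\|\lesssim U$ on $\mathcal E$.

Every $x\in\mathcal C$ has $\|A(x-c)\|\le2\|\xi\|+k^{-1/2}$. On $\mathcal E$, it therefore satisfies $\|x-c\|\lesssim U+k^{-1/2}$. This proves the claim when $U>\kappa k^{-1/2}$, for any fixed $\kappa\le1$. Suppose now that $U\le\kappa k^{-1/2}$. Then $c\in\mathcal C$, so it suffices to bound $\|\tilde c-c\|$.

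Let $c^*=c+\omega$. We have $A^\top(A\omega-\xi)=-\lambda\omega$, and $\phi'$ is 1-Lipschitz. The objective (6) thus satisfies $\|\nabla F(c^*)-\lambda z\|\le2\lambda\|\omega\|$, and

$$
|\langle\nabla F(c^*),h\rangle|\le3\sqrt\lambda\,U\|h\|_K\qquad\text{for all }h.\tag{12}
$$

Next let $\|h\|\le k^{-1/2}$. Then $\|c^*\|_1\le2$ and $\|c^*+h\|_1\le3$. The set $S$ of coordinates at which either vector exceeds $L/k$ in magnitude has size at most $5k/L$. On $\mathcal E$,

$$
\|h\|\le C_0\|Ah\|+C_0\eta\big(\sqrt{5k/L}\,\|h\|+\sqrt k\,\|h_{S^c}\|\big).
$$

The coefficient of $\|h\|$ on the right is at most $1/2$, so $\|h\|\lesssim\|Ah\|+\|h_{S^c}\|$. The penalty is convex, and it is quadratic in the coordinates outside $S$. Since $\lambda\le1$,

$$
\langle\nabla F(c^*+h)-\nabla F(c^*),h\rangle\ge\|Ah\|^2+\lambda\|h_{S^c}\|^2\gtrsim\|h\|_K^2 .\tag{13}
$$

Take $h=\theta(\tilde c-c^*)$, with $\theta\in(0,1]$ maximal subject to $\|h\|\le k^{-1/2}$. Convexity gives $\langle\nabla F(c^*+h),h\rangle\le0$. By (12) and (13),

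$$
\|h\|\le\lambda^{-1/2}\|h\|_K\le CU,
$$

where $C$ does not depend on $\kappa$. For $\kappa<1/C$ this forces $\theta=1$. Hence $\|\tilde c-c\|\le(C+1)U$, and the claim follows.

Finally, $\|z\|^2\le\|z\|_\infty\|z\|_1\le L/k$. Lemma 6 gives $\mathbb E[U^2\mid\mathcal F]\lesssim(\|\Sigma\|\tau+d)/\nu$. By the Cauchy–Schwarz inequality and Lemma 5(a),

$$
(\mathbb EU)^2\lesssim\frac{\mathbb E[\lambda\tau]}{k^2}+\frac d\nu\lesssim\frac{k-d+1}{d^2}+\nu^{-1/2}.
$$

The event $\mathcal E^c$ adds at most $\sqrt2\,\mathbb P(\mathcal E^c)\lesssim1/d$ to the risk. ∎

## Appendix D. Proofs of Main Results

*Lower bound in Theorem 1.* For $k\le d$, combine Propositions 1 and 2. For $k>d$, Propositions 1 and 3 supply every term except $\nu^{-1/4}$. If $\nu\le d^4$, that term follows from the case $k=d$ by monotonicity. Otherwise $\nu^{-1/4}<1/d\lesssim\sqrt{\log(k/d)/d}$.

*Upper bound in Theorem 1.* Proposition 4 covers $\nu\le C_0d$. In the remaining cases $m\ge\nu>C_0d$, and we argue as follows.

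- If $k\ge2d$, then $\eta\asymp\sqrt{\log(k/d)/d}$. Apply Proposition 5.
- If $k<2d$ and $\nu\le k^2$, then $\eta\lesssim\nu^{-1/4}\lesssim\Phi$. Apply Proposition 5.
- If $d\le k<2d$ and $\nu>k^2$, apply Proposition 7. When $k=d$, the hypothesis gives $1/d\le\nu^{-1/4}$.
- If $k<d$ and $\nu>k^2$, apply Proposition 6. Its bound is $O(\Phi)$ when $k\le d/2$, and $O(\Psi)$ when $\nu>d^4$. Otherwise $d^2/4<\nu\le d^4$. Monotonicity and the case $k=d$ then also give $\mathcal M\lesssim\nu^{-1/4}$, and the smaller of the two bounds is $O(\Psi)$. ∎

*Proof of Corollary 1.* For $k\le d/2$, (7) gives $\Psi\lesssim\Phi$. Put $x=k\epsilon^2$. At $\nu=\nu_*$,

$$
\Phi^4=\epsilon^4\,\frac{\log(1+x^2/\log(1+x))}{\log(1+x)}\asymp\epsilon^4 .
$$

Since $\nu^{1/4}\Phi$ decreases in $\nu$, the threshold for $\mathcal M\le\epsilon$ lies at $\nu\asymp\nu_*$. By (2), $\nu\asymp\min\{n,m,nm/d\}$. ∎

## Appendix E. Proofs Deferred from Appendices B and C

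### 1. Proof of Lemma 1

Let $W_1,\dots,W_m$ be the draws. Condition on the first $r$ of them, so that $\pi\sim\mathrm{Dir}(\alpha)$ with $a:=\sum_j\alpha_j=d+r$. Let $\mathbf e_j$ be the $j$th basis vector. For every polynomial $f$,

$$
\mathbb E[(a\pi_j-\alpha_j)f(\pi)]=\mathbb E[\pi_j\,\partial_{\mathbf e_j-\pi}f(\pi)].
$$

Indeed, for a monomial $f=\pi^\beta$ this is the moment recursion $(a+|\beta|)\,\mathbb E[\pi_jf]=(\alpha_j+\beta_j)\,\mathbb Ef$. Apply the identity to the conditional probabilities $q_\pi(x)$ of $X$:

$$
\mathbb E[\pi_j\mid X]-\frac{\alpha_j}a=\frac1a\,\mathbb E[\pi_j\,\partial_{\mathbf e_j-\pi}\log q_\pi(X)\mid X].
$$

The law of $W_{r+1}$ is $\alpha/a$, and its law given $X$ is $\mathbb E[\pi\mid X]$. Bound KL by $\chi^2$, apply Jensen's inequality, and use $\|\mathbf e_j-\pi\|^2\le2$. Under the conditioning,

$$
I(W_{r+1};X)\le\sum_j\frac a{\alpha_j}\cdot\frac{2\mathcal J\,\mathbb E\pi_j^2}{a^2}=\frac{2\mathcal J(a+d)}{a^2(a+1)}\le\frac{4\mathcal J}{a(a+1)} .
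$$

Summing over $r=0,\dots,m-1$ by the chain rule gives $4\mathcal J\big(\frac1d-\frac1{m+d}\big)=4\mathcal J\rho/d$. ∎

### 2. Proofs of Lemmas 2 and 3

Let $f$ be the density of $b\sim\mathrm{Dir}(\beta)$, where every $\beta_j\ge3$, and put $\beta_0=\sum_j\beta_j$. The function $\sqrt f$, extended by zero to the affine hull of the simplex, is Lipschitz. For $i\ne j$,

$$
\mathbb E\frac1{b_ib_j}=\frac{(\beta_0-1)(\beta_0-2)}{(\beta_i-1)(\beta_j-1)},\qquad\mathbb E\frac1{b_j^2}=\frac{(\beta_0-1)(\beta_0-2)}{(\beta_j-1)(\beta_j-2)} .
$$

For $v\perp\mathbf 1$, expanding the square of $\partial_v\log f=\sum_jv_j(\beta_j-1)/b_j$ gives

$$
\int\frac{(\partial_vf)^2}f=(\beta_0-1)(\beta_0-2)\sum_j\frac{v_j^2}{\beta_j-2}.\tag{14}
$$

*Proof of Lemma 2.* Condition on $V_1,V_2,V_3$. By (F1), $b\sim\mathrm{Dir}(\beta)$ with $\beta_j=3+\sum_{i\le3}V_{ij}$ and $\beta_0=3(m+d)$. We bound the conditional Fisher information twice.

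Revealing $b$ bounds it by

$$
n\sum_jv_j^2\,\mathbb E\frac1{\theta b_j}\le3n\sum_jv_j^2\frac{\beta_0}{\beta_j}.
$$

Alternatively, the draws are a randomization of the translation family $\theta b+g$. By (14) and contraction of the Hellinger distance, the information is at most $12\beta_0\sum_jv_j^2\beta_0/\beta_j$.

The law of $V_1,V_2,V_3$ does not depend on $g$, so the Fisher information of $X$ is the average of the conditional one. The ratio $\beta_j/\beta_0$ is the posterior mean of $(\pi_{1j}+\pi_{2j}+\pi_{3j})/3$. Jensen's inequality, the AM–GM inequality and the density bound in (F1) give

$$
\mathbb E[\beta_0/\beta_j]\le(\mathbb E\pi_{1j}^{-1/3})^3\lesssim d .
$$

Finally, $\min\{n,m+d\}\le2\nu/\rho$ by (2). ∎

*Proof of Lemma 3.* Fix a unit vector $v\perp\mathbf 1$, and translate the joint density of $x$ and the data by $tv$ in the $x$ variable. The data score has conditional mean zero. So by (14), this translation family has Fisher information at most $\mathcal I_v=9l^2+v^\top\mathsf Fv$. The square root of the joint density is Lipschitz in $x$, so the translation moves the law by at most $t\sqrt{\mathcal I_v}/2$ in total variation.

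Put $t=\mathcal I_v^{-1/2}$ and $\delta_v=\langle v,\hat x-x\rangle$. The laws of $\delta_v$ and $\delta_v+t$ are within total variation $1/2$. Hence

$$
\mathbb P(|\delta_v|<t/2)\le\mathbb P(|\delta_v|\ge t/2)+\tfrac12,
$$

which gives $\mathbb E|\delta_v|\ge t/8$. Let $v$ range over an orthonormal eigenbasis of $\mathsf F_0$. Convexity of the norm gives $\mathbb E\|\hat x-x\|\ge(\sum_v(\mathbb E|\delta_v|)^2)^{1/2}$. ∎

### 3. Proof of Lemma 4

Let $\kappa$ be a small constant. If $\eta>\kappa$, the claim is trivial for $C_0\ge1/\kappa$. Otherwise set

$$
s=\lfloor\kappa^2/\eta^2\rfloor\ge1,\qquad q=2\log(e+k/s),\qquad\mathcal T=\{h:\|h\|\le1,\ \|h\|_1\le\sqrt s\}.
$$

We have $q\lesssim\log(2+k/d)+\log(1/\kappa)$, so $sq\lesssim\kappa d$. A unit vector outside $\mathcal T$ has $\eta\|h\|_1\ge\kappa/2$. It therefore suffices to show that $\|\bar\Pi^\top h\|_1\gtrsim1$ for all unit $h\in\mathcal T$.

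*Step 1: the matrix $\Pi$.* Write $\pi_i=G_i/T_i$, where the entries $G_{ij}$ are independent standard exponentials and $T_i=\sum_jG_{ij}$. Except with probability $2ke^{-d/6}$, every $T_i$ lies in $[d/2,2d]$. This probability is exponentially small in $d$, because $k\le de^{\kappa^2d}$.

For $j\le d'=\lfloor d/2\rfloor$, let $\Lambda_{ji}=G_{i,2j}-G_{i,2j-1}$. These are independent Laplace variables, and

$$
\|\Pi^\top h\|_1\ge\|\Lambda h'\|_1/d,\qquad h'_i=h_id/T_i .
$$

If $h\in\mathcal T$ is a unit vector, then $\|h'\|\ge1/2$ and $h'/\|h'\|\in4\mathcal T$.

Let $f(h)=\sum_j\min\{|(\Lambda h)_j|,1\}$. For unit $h$, the Paley–Zygmund inequality gives $\mathbb Ef(h)\ge\kappa_1d$ with a universal $\kappa_1>0$. Let $\zeta$ be the sum of the rows of $\Lambda$. Since $q\le d$, we have $(\mathbb E|\zeta_i|^q)^{1/q}\lesssim\sqrt{dq}$. Symmetrization, contraction and (8) give

$$
\mathbb E\sup_{4\mathcal T}|f-\mathbb Ef|\lesssim\mathbb E\sup_{h\in\mathcal T}\langle\zeta,h\rangle\lesssim\sqrt s\,(k/s)^{1/q}\sqrt{dq}\lesssim\sqrt\kappa\,d .
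$$

Changing one row of $\Lambda$ changes the first supremum by at most one. For small $\kappa$, the bounded differences inequality shows that this supremum is at most $\kappa_1d/2$, except with exponentially small probability. Then $\|\Pi^\top h\|_1\ge\kappa_1/4$ for every unit $h\in\mathcal T$.

*Step 2: replacing $\Pi$ by $\bar\Pi$.* Split $h\in\mathcal T$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|h\|+\|h\|_1/\sqrt s\le2$. Taking a $\frac12$-net of the unit sphere on each support gives $\mathcal T\subset4\operatorname{conv}\mathcal H$, where $\mathcal H$ is a set of at most $e^{Csq}\le e^d$ unit vectors.

For $h\in\mathcal H$ and $\sigma\in\{\pm1\}^d$, (F2) shows that $\langle\sigma,(\Pi-\bar\Pi)^\top h\rangle$ is, given $V$, centered and sub-Gaussian with variance proxy $1/m$. A union bound gives

$$
\sup_{h\in\mathcal T}\|(\Pi-\bar\Pi)^\top h\|_1\le C\sqrt{d/m}
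$$

with probability at least $1-e^{-d}$. For large $C_0$, the right side is at most $\kappa_1/8$. ∎

### 4. Proof of Lemma 5

Use the notation of (F5), and put $b_i=\operatorname{tr}B_i$. Condition on all rows other than $i$. Let $G=T\pi_i$ with an independent $T\sim\mathrm{Gamma}(d)$, so that $G$ has independent standard exponential entries. By (F1),

$$
\mathbb E[G^\top B_iG/d\mid V_i]\le(d+1)(\bar\pi_i^\top B_i\bar\pi_i+1/m)\le2Q_i .
$$

When $m=\infty$, the conditioning here is on $\pi_i$.

Let $r\in\{2,3\}$ and suppose that $b_i\ge r$. The matrix $rB_i/b_i$ has trace $r$ and spectrum in $[0,1]$, so it is a convex combination of rank-$r$ orthogonal projections $P$. For convex nonincreasing $\varphi$, two applications of Jensen's inequality give

$$
\mathbb E\varphi(Q_i)\le\mathbb E\varphi\Big(\frac{G^\top B_iG}{2d}\Big)\le\sup_P\mathbb E\varphi\Big(\frac{b_i\|PG\|^2}{2rd}\Big).
$$

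On the range of $P$, the vector $PG$ is log-concave with identity covariance. Its density is therefore bounded, by (F4). Choose $\varphi(x)=1/x$ with $r=3$, and $\varphi(x)=(2-x/t)_+$ with $r=2$. Conditionally on the other rows, we obtain

$$
\mathbb E\frac1{Q_i}\lesssim\frac d{b_i}\quad\text{if }b_i\ge3,\qquad\qquad\mathbb P(Q_i\le t)\lesssim dt\quad\text{if }b_i\ge2.\tag{15}
$$

*Part (a).* Let $D=\lambda\tau=\sum_i\lambda/Q_i$ and $D'=D+d-k\ge0$. Since $b_i\ge D'$,

$$
\mathbb E[DD'\,1\{D'\ge3\}]\le\sum_i\mathbb E\Big[\frac{\lambda b_i}{Q_i}1\{b_i\ge3\}\Big]\lesssim\lambda kd .
$$

The claim follows because $D-(k-d)_+=\min\{D,D'\}$.

*Part (b).* If $k\le d-2$, then $b_i\ge d-k+1\ge3$, and (15) gives $\mathbb E\tau\lesssim kd/(d-k)$.

Now let $k=d-1$, so that $b_i\ge2$. Let $\lambda_1$ be the least eigenvalue of $K$, with unit eigenvector $v$. Interlacing gives $\tau\le1/\lambda_1+\tau'$, where $\tau'$ is the trace obtained after deleting one column of $A$. The previous case gives $\mathbb E\tau'\lesssim d^2$, so it remains to control $\lambda_1$.

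We have $1/Q_i=(K^{-1})_{ii}\ge v_i^2/\lambda_1$. Some coordinate satisfies $v_i^2\ge1/d$, so (15) gives

$$
\mathbb P(\lambda_1\le t)\le\sum_i\mathbb P(Q_i\le dt)\lesssim d^3t .
$$

On $\mathcal E$, the inequality $\lambda_1\le1/(4C_0^2)$ implies $\|v\|_1\ge1/(2C_0\eta)\gtrsim\sqrt d$. In that case at least $\kappa d$ coordinates satisfy $v_i^2\ge\kappa/d$. For $t\le1/(4C_0^2)$, Markov's inequality then gives

$$
\mathbb P(\lambda_1\le t,\ \mathcal E)\le\frac1{\kappa d}\sum_i\mathbb P(Q_i\le dt/\kappa)\lesssim d^2t .
$$

The final bound is trivial for larger $t$. Hence, when $d^2t\le1$,

$$
\mathbb P(\lambda_1\le t)\lesssim d^2t+\min\{e^{-d/C_0},d^3t\}\lesssim(d^2t)^{3/4}.
$$

Integrating gives $\mathbb E\lambda_1^{-2/3}\lesssim d^{4/3}$. ∎

### 5. Proof of Lemma 6

We have $\mathbb E[\xi\mid V]=0$. The law of total covariance and (F1) give

$$
\operatorname{Cov}(\xi\mid V)\preceq\frac dn\operatorname{diag}(\bar\Pi^\top c)+\frac dm\sum_ic_i^2\operatorname{diag}(\bar\pi_i)\preceq\frac d\nu\operatorname{diag}(\bar\Pi^\top c).
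$$

Given $\mathcal F$, the rows of $V$ are in uniformly random order, so the last matrix averages to $\Sigma/\nu$. The matrix $AK^{-2}A^\top$ does not depend on this order and has trace at most $\tau$. Since $\operatorname{tr}\Sigma=d$, the bounds involving $\xi$ follow.

The average of $zz^\top$ over permutations of the coordinates is at most

$$
\|z\|^2\Big(\frac I{k-1}+\frac{\mathbf 1\mathbf 1^\top}k\Big).
$$

Also $\mathbf 1_k=A^\top(\mathbf 1_d/\sqrt d)$, so $\mathbf 1^\top K^{-1}\mathbf 1\le\|AK^{-1}A^\top\|\le1$. This proves the bound involving $z$.

Each $\Sigma_{jj}$ has mean $1$ and variance at most $1/k$. Hence

$$
\mathbb E\|\Sigma\|^2\le2+2\sum_j\operatorname{Var}\Sigma_{jj}\le2+2d/k .
$$

Finally, $\operatorname{tr}(A^\top\Sigma A)=\frac{d^2}k\sum_{i,l,j}\bar\pi_{ij}^2\bar\pi_{lj}$. Each summand has mean at most $\mathbb E\pi_{11}^3\le6/d^3$. ∎

## Appendix F. Further Technical Background

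**(F1) Dirichlet laws.** If $G_j\sim\mathrm{Gamma}(\alpha_j)$ are independent and $a=\sum_j\alpha_j$, then $T=\sum_jG_j\sim\mathrm{Gamma}(a)$ is independent of $G/T\sim\mathrm{Dir}(\alpha)$. Sums of coordinates of $G/T$ have Beta laws, and its covariance is at most $\operatorname{diag}(\alpha/a)/(a+1)$. Under (PT), $\pi_{ij}$ has density at most $d$, variance at most $d^{-2}$ and third moment at most $6d^{-3}$.

**(F2) Beta tails** [19, Theorem 1]. The law $\mathrm{Beta}(a,b)$ is sub-Gaussian with variance proxy $1/(4(a+b+1))$.

**(F3) Sparse packings** [20, Lemma 4.10]. For $1\le s\le l/4$, there is a family $\mathcal S$ of $s$-subsets of an $l$-set such that $\log|\mathcal S|\ge\frac s5\log(l/s)$ and distinct members have symmetric difference of size at least $s/2$.

**(F4) Log-concave laws** [21, Section 5]. Products and linear images of log-concave laws are log-concave. In dimension at most three, a log-concave density with identity covariance is bounded by a universal constant.

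**(F5) Schur complements.** Let $A$ be any $d\times l$ matrix with columns $a_i$. Put $K=A^\top A+\lambda I$ and $D=\lambda\operatorname{tr}K^{-1}$. Then

$$
(K^{-1})_{ii}=\frac1{Q_i},\qquad Q_i=\lambda+a_i^\top B_ia_i,\qquad B_i=\lambda\Big(\lambda I+\sum_{j\ne i}a_ja_j^\top\Big)^{-1}.
$$

Here $0\preceq B_i\preceq I$. Since $\lambda\operatorname{tr}(AA^\top+\lambda I)^{-1}=D+d-l$, interlacing and a rank count give

$$
\max\{d-l+1,\ D+d-l\}\le\operatorname{tr}B_i\le D+d-l+1 .
$$
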